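# Convex Integral Functionals and Duality Without a Dominating Measure

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Suppose that a measurable space $(T,\mathcal A)$ carries a family of probability measures $P_\theta$, $\theta\in\Theta$, each with a real penalty $\gamma(\theta)$. If $f(t,\cdot)$ is a convex function on a Banach space $X$ for each $t$, we obtain a convex functional of measurable functions $x:T\to X$ by setting

$$I_f(x)=\sup_{\theta\in\Theta}\Big\{\int_T f(t,x(t))\,P_\theta(dt)-\gamma(\theta)\Big\}.\tag{1}$$

The simplest instances are the $s$-th powers of the seminorms

$$N_s(x)=\sup_{\theta\in\Theta}\Big(\int_T\|x(t)\|^s\,P_\theta(dt)\Big)^{1/s}.\tag{2}$$

Others arise in optimization under model uncertainty, where $P_\theta$ may run through the laws of martingales with unknown volatility, or the measures with prescribed moments. Such families usually have no dominating $\sigma$-finite measure, and they need not be compact.

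For a single measure, the conjugate of $I_f$ was found by Rockafellar [16, Theorem 2]. If $X$ is separable and reflexive and $f$ is normal, the conjugate on a decomposable space where $I_f\not\equiv+\infty$ is the integral of the conjugate integrand $g$. Under symmetric hypotheses the relation is reciprocal. The conditions on $X$ and on the function space have since been relaxed; see Castaing and Valadier [4], Bùi and Combettes [3], and, for nonseparable $X$, Garrido, Pérez-Aros and Vilches [7] and T. Ruf [17]. All these results concern one measure.

The closest work on families is that of Owari. In [13] he treats scalar integrands and a dominated family for which $\gamma$ has weakly compact level sets in $L^1$. Under integrability conditions, he shows that the conjugate on $L^1$ is an infimum of divergences over the family. In [14] he dispenses with domination, working with a compact family, finite scalar integrands and bounded continuous functions. Bartl, Cheridito and Kupper [2] handle measurable data in nondominated utility maximization by means of medial limits, whose existence requires an additional set-theoretic axiom. Arbitrary families are allowed by Larsson, Ramdas and J. Ruf [12] and by Ram, Larsson, Ruf and Ramdas [15], for logarithmic and related criteria. There the dual variable ranges over the bipolar of the family, or over its weak* closed convex hull among finitely additive measures.

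We extend Rockafellar's theorem to (1) without domination, compactness or continuity in $t$. We assume that $\mathcal A$ is countably generated, that $P_\theta$ and $\gamma(\theta)$ are Borel functions of a parameter in an analytic set, that $X$ is separable, and that $f$ is a convex normal integrand with $I_f(x)<+\infty$ for some bounded $x$. Let $J(\nu)$ be the least penalized $g$-divergence of a vector measure $\nu$ from a mixture of the $P_\theta$. Theorem 1 says that *the conjugate of $I_f$ on the bounded measurable functions is the closure of $J$ in the total variation norm*. Theorem 2 gives three cases in which no closure is needed, and one of them determines the dual of (2) for $1<s<\infty$. Examples show that the closure, the mixtures, the analyticity and the convexity cannot in general be omitted. Unlike [13], we consider only countably additive dual variables.

The difficulty is that separation arguments only produce a weak closure. With a dominating measure one can pass to the norm closure by Mazur's theorem. Without one, the bounded measurable functions fall far short of the dual of the space of measures (compare [11]). For instance, the atomic probability measures on $[0,1]$ form a norm closed convex set that is weakly dense among all probability measures.

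We get around this by regarding a minimax value as a function of the set of parameters and applying Choquet's capacitability construction [5]. This idea is borrowed from Mokobodzki's work on separating convex sets of measures, reported by Talagrand [18]. Capacitability plays a similar part in the duality theorems of Kellerer [10] and of Ambrosio, Di Marino and Savaré [1]. We also use almost everywhere convergent convex combinations together with Fatou's lemma, as in [6, 12]. No medial limits are needed.

## §2. Mixtures, Normal Integrands and Divergences.

The following assumptions hold throughout. The $\sigma$-algebra $\mathcal A$ is countably generated. The set $\Theta$ is a nonempty analytic subset of a Polish space. The functions $\gamma:\Theta\to\mathbb R$ and $\theta\mapsto P_\theta(A)$, $A\in\mathcal A$, are Borel. The Banach space $X$ is separable, with dual $Y$. As in [16], an integral is given the value $+\infty$ whenever the positive part of the integrand is not summable.

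A *prior* is a Borel probability measure $\pi$ on $\Theta$ for which $\gamma$ is summable. We write

$$P_\pi(A)=\int_\Theta P_\theta(A)\,\pi(d\theta),\qquad \gamma_\pi=\int_\Theta\gamma\,d\pi .$$

A set $A\in\mathcal A$ is *polar* if $P_\theta(A)=0$ for every $\theta$.

Let $L$ be the space of bounded measurable functions $x:T\to X$, and put $\|x\|_\infty=\sup_t\|x(t)\|$. Let $M$ be the space of $Y$-valued measures $\nu$ of finite variation that vanish on polar sets, normed by $\|\nu\|=|\nu|(T)$. If a finite positive measure $\lambda$ dominates $|\nu|$, then $\nu=y\lambda$ for a weak* measurable density $y$, and $|\nu|=\|y\|\lambda$. We pair $L$ with $M$ by $\langle x,\nu\rangle=\int\langle x(t),y(t)\rangle\,d\lambda$, and define

$$I_f^*(\nu)=\sup\{\langle x,\nu\rangle-I_f(x)\mid x\in L\}.\tag{3}$$

Nothing is lost by excluding measures that charge a polar set, since $I_f$ ignores the values of $x$ there.

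A jointly measurable function $f:T\times X\to(-\infty,+\infty]$ is called a *normal integrand* if there is a sequence of measurable functions $(z_i,\alpha_i):T\to X\times\mathbb R$ such that, with $f_t=f(t,\cdot)$,

$$\operatorname{epi}f_t=\operatorname{cl}\{(z_i(t),\alpha_i(t))\mid i\ge1\}\qquad\text{for every }t.\tag{4}$$

It is *convex* if every $f_t$ is. Over a complete $\sigma$-finite measure space this is the notion used in [16]. Our $\sigma$-algebra is not assumed complete, so the following criterion is useful.

**Proposition 1.** *Let $T$ be a standard Borel space and $X$ reflexive. If $f$ is Borel, and every $f_t$ is convex, lower semicontinuous and not identically $+\infty$, then $f$ is normal.*

*Proof.* A closed ball $B\subset X\times\mathbb R$ is compact and metrizable in the weak topology, which has the same Borel sets as the norm topology. The Borel set $\{(t,x,\alpha)\in T\times B\mid f(t,x)\le\alpha\}$ has weakly compact sections, so its projection on $T$ is Borel by Novikov's theorem [9, §28]. Open sets are countable unions of closed balls. Hence $\{t\mid \operatorname{epi}f_t\cap V\neq\emptyset\}$ is Borel for every open $V$, and this implies (4) by [4, Theorem III.9]. ∎

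Let $g_t$ be the conjugate of $f_t$. For $y\in Y$ and $p\geq0$ put

$$G(t,y,p)=\sup\{\langle x,y\rangle-p\alpha\mid (x,\alpha)\in\operatorname{epi}f_t\}.\tag{5}$$

This equals $p\,g(t,y/p)$ when $p>0$, and it is the support function of $\operatorname{dom}f_t$ when $p=0$. Define $G_r$ in the same way with the extra restriction $\|x\|<r$. Both suprema can be taken over the points in (4), which settles their measurability.

Given $\nu\in M$ and a probability measure $P$, write $\nu=y\lambda$ and $P=p\lambda$, and define the *divergence*

$$D(\nu\,|\,P)=\int_T G(t,y(t),p(t))\,\lambda(dt).\tag{6}$$

By homogeneity it does not depend on $\lambda$. In particular, $D(yP\,|\,P)=\int g(t,y(t))\,dP$. We define $D_r$ likewise from $G_r$. The dual functional and its norm closure are

$$J(\nu)=\inf_\pi\{D(\nu\,|\,P_\pi)+\gamma_\pi\},\qquad \bar J(\nu)=\lim_{\varepsilon\downarrow0}\ \inf\{J(\nu')\mid \nu'\in M,\ \|\nu'-\nu\|\le\varepsilon\},\tag{7}$$

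where $\pi$ ranges over all priors. If $\Theta$ is itself a set of measures, closed under mixtures and satisfying $\gamma(P_\pi)\le\gamma_\pi$, the first infimum is simply taken over $\Theta$.

**Proposition 2.** *For any normal integrand, $I_f^*\le\bar J\le J$.*

*Proof.* Take $x\in L$ with $I_f(x)<+\infty$, a measure $\nu\in M$, and a prior $\pi$ with $D(\nu\,|\,P_\pi)<+\infty$. Let $\lambda=|\nu|+P_\pi$ and $h(t)=f(t,x(t))$. The set where $h=+\infty$ is polar, so

$$p(t)h(t)\ge\langle x(t),y(t)\rangle-G(t,y(t),p(t))\qquad\lambda\text{-a.e.}\tag{8}$$

Thus $h^-$ is $P_\pi$-summable, and Fubini's theorem gives $\int h\,dP_\pi\le I_f(x)+\gamma_\pi$. Integrating (8), we get $\langle x,\nu\rangle-I_f(x)\le D(\nu\,|\,P_\pi)+\gamma_\pi$. Hence $I_f^*\le J$. Since $I_f^*$ is lower semicontinuous in the norm of $M$, also $I_f^*\le\bar J$. ∎

We shall use three known facts.

**(A)** Every sequence of nonnegative measurable functions $w_n$ on a finite measure space has convex combinations $w_n'\in\operatorname{conv}(w_n,w_{n+1},\dots)$ converging almost everywhere in $[0,+\infty]$. See [6, Lemma A1.1].

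**(B)** Let $\lambda$ be a finite measure on $\mathcal A$, and give $Y$ its weak* topology, in which it is a Souslin space. If a product-measurable subset of $T\times Y$ has nonempty sections, there is a weak* measurable function $y$ such that $(t,y(t))$ lies in the set for $\lambda$-almost every $t$. See [4, Theorem III.22].

**(C)** Let $P$ be one probability measure and $f$ a convex normal integrand. Suppose $\int f(t,x_0(t))\,dP<+\infty$ for some $x_0\in L$, and $\int g(t,y_0(t))\,dP<+\infty$ for some weak* measurable $y_0$ with summable norm. Then for every $x\in L$ the integral $\int f(t,x(t))\,dP$ is the supremum of $\langle x,yP\rangle-\int g(t,y(t))\,dP$ over all weak* measurable $y$ with summable norm. See [16, Theorem 2] for reflexive $X$, and [4, Theorem VII-7] in general.

## §3. The Conjugate for a Family of Measures.

In this section and the next, $f$ is a convex normal integrand unless stated otherwise. When $x_0\in L$ is given with $I_f(x_0)<+\infty$, the set where $f(t,x_0(t))=+\infty$ is polar. Deleting it from $T$ changes none of our functionals, so we take it to be empty.

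The essential step is a minimax inequality on balls.

**Proposition 3.** *Let $x_0\in L$ satisfy $I_f(x_0)<+\infty$, and let $r>\|x_0\|_\infty$. If $\nu\in M$ and $\beta$ is a real number greater than $I_f^*(\nu)$, there is a prior $\pi$ such that $f(t,x_0(t))$ is $P_\pi$-summable, $D_r(\nu\,|\,P_\pi)$ is finite, and*

$$D_r(\nu\,|\,P_\pi)+\gamma_\pi\le\beta.\tag{9}$$

*Proof.* Let

$$m(t)=\inf\{f(t,x)\mid\|x\|<r\}=-G_r(t,0,1),\qquad \hat f(t,x)=f(t,x)-m(t).$$

The measurable function $m$ is finite, because $m(t)\le f(t,x_0(t))$ and $f_t$ has a continuous affine minorant. Its positive part is summable for every $P_\theta$.

Let $U\subset L$ consist of the measurable functions $x$ such that $\|x(t)\|<r$ for all $t$ and the nonnegative function $\hat f(t,x(t))$ is bounded. This set is convex. It contains a function $z$ with $\hat f(t,z(t))\le1$: take for $z(t)$ the first $z_i(t)$ in (4) with $\|z_i(t)\|<r$ and $\alpha_i(t)<m(t)+1$.

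Let $\Theta_0$ be the set of $\theta$ for which $m$ is $P_\theta$-summable. It is relatively Borel in $\Theta$, hence analytic. For $x\in U$ and $\theta\in\Theta_0$ put

$$F(x,\theta)=\int\hat f(t,x(t))\,dP_\theta+c(\theta)-\langle x,\nu\rangle,\qquad c(\theta)=\int m\,dP_\theta-\gamma(\theta).$$

Then $F$ is finite, convex in $x$ and Borel in $\theta$. For an arbitrary set $A\subset\Theta_0$ define

$$C(A)=\inf_{x\in U}\ \sup_{\theta\in A}F(x,\theta).$$

If $\theta\notin\Theta_0$, then $\int f(t,x(t))\,dP_\theta=-\infty$ for every $x\in U$. Such parameters therefore do not affect $I_f$ on $U$, and

$$C(\Theta_0)=\inf_{x\in U}\{I_f(x)-\langle x,\nu\rangle\}\ge-I_f^*(\nu)>-\beta.\tag{10}$$

In particular, $\Theta_0$ is nonempty.

*Step 1. If $A_n\uparrow A$, then $C(A)=\sup_nC(A_n)$.*

Clearly $C$ is increasing. Let $b$ be a real number greater than $\sup_nC(A_n)$, and choose $x_n\in U$ with $F(x_n,\cdot)\le b$ on $A_n$. Write $\nu=y\mu$ with $\mu=|\nu|$ and $\|y\|\le1$, and put $w_n(t)=\langle x_n(t),y(t)\rangle$.

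The inequality on $A_n$ survives if $x_n$ is replaced by a convex combination of $x_n,x_{n+1},\dots$. Applying (A) to $w_n+r$, we may thus suppose that $w_n$ converges $\mu$-almost everywhere. Define, at *every* point of $T$,

$$w(t)=\liminf_n w_n(t),\qquad u(t)=\liminf_n\hat f(t,x_n(t))\in[0,+\infty].$$

By bounded convergence, $\langle x_n,\nu\rangle\to\int w\,d\mu$. Fatou's lemma then gives

$$\int u\,dP_\theta+c(\theta)-\int w\,d\mu\le b\qquad\text{for all }\theta\in A.\tag{11}$$

Fix $\varepsilon>0$. For each $t$, the inequality $w_n(t)\ge w(t)-\varepsilon$ holds for all large $n$, while $\hat f(t,x_n(t))\le u(t)+\varepsilon$ holds for infinitely many $n$. Let $n(t)$ be the first index for which both hold, and put $x(t)=x_{n(t)}(t)$. This function is measurable, and $\hat f(t,x(t))$ is finite everywhere.

For $k\ge1$, let $x^k$ equal $x$ where $\hat f(t,x(t))\le k$ and equal $z$ elsewhere. Then $x^k\in U$, and

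$$\hat f(t,x^k(t))\le u(t)+\varepsilon,\qquad \lim_k\langle x^k,\nu\rangle=\langle x,\nu\rangle\ge\int w\,d\mu-\varepsilon\|\nu\|.$$

With (11) this yields $C(A)\le b+\varepsilon(1+\|\nu\|)$, and the assertion follows.

*Step 2. There is a countable set $U_0\subset U$ such that, for every probability measure $P$ on $\mathcal A$ for which $m$ is summable,*

$$-\infty<D_r(\nu\,|\,P)+\int m\,dP\le\sup_{x\in U_0}\Big\{\langle x,\nu\rangle-\int\hat f(t,x(t))\,dP\Big\}.\tag{12}$$

For positive integers $i,k$, take the function equal to $z_i$ where $\|z_i(t)\|<r$ and $\hat f(t,z_i(t))\le k$, and equal to $z$ elsewhere. List these elements of $U$ as $\xi_1,\xi_2,\dots$. Choose a countable algebra $\mathcal R$ generating $\mathcal A$. Let $U_0$ consist of the functions that agree with some $\xi_j$ on each cell of a finite partition of $T$ into sets from $\mathcal R$.

Given $P$, let $\lambda=|\nu|+P$, and let $y,p$ be densities of $\nu,P$ with respect to $\lambda$, bounded by $1$. Each function

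$$\varphi_j(t)=\langle\xi_j(t),y(t)\rangle-p(t)\hat f(t,\xi_j(t))$$

is bounded, and (4) gives $\sup_j\varphi_j(t)=G_r(t,y(t),p(t))+p(t)m(t)$. The middle term of (12) is therefore the increasing limit of $\int\max_{j\le n}\varphi_j\,d\lambda$. Each maximum is realized by a finite measurable partition, which can be approximated in $\lambda$-measure by partitions from $\mathcal R$. This proves (12).

*Step 3. Construction of the prior.*

Consider the following countably many finite Borel functions on $\Theta_0$:

$$F(x,\cdot)\ \ (x\in U_0),\qquad \gamma,\qquad \theta\mapsto\int\big(|m(t)|+|f(t,x_0(t))|\big)\,dP_\theta .\tag{13}$$

Together they define a Borel map into $\mathbb R^{\mathbb N}$. Its graph is analytic, hence a continuous image of $\mathbb N^{\mathbb N}$. So there is a continuous surjection $e:\mathbb N^{\mathbb N}\to\Theta_0$ whose composition with each function in (13) is continuous.

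By (10) and Step 1, we can choose integers $n_1,n_2,\dots$ successively so that the sets

$$E_k=\{\sigma\in\mathbb N^{\mathbb N}\mid\sigma_i\le n_i\text{ for }i\le k\}$$

all satisfy $C(e(E_k))>-\beta$. Their intersection $K$ is compact.

Let $\psi$ be a convex combination of the functions $F(x,e(\cdot))$, $x\in U_0$. It is continuous, and by convexity it majorizes $F(\bar x,e(\cdot))$ for some $\bar x\in U$. Hence for each $k$ there is $\sigma^k\in E_k$ with $\psi(\sigma^k)>-\beta$. The sequence $(\sigma^k)$ is bounded in each coordinate, so a subsequence converges, and its limit lies in $K$. Consequently $\max_K\psi\ge-\beta$.

The restrictions of these functions $\psi$ to $K$ thus form a convex set that misses the open convex set of continuous functions with maximum less than $-\beta$. Separating the two sets gives a positive functional, and after normalization a probability measure $\pi_0$ on $K$, with $\int\psi\,d\pi_0\ge-\beta$ for all such $\psi$.

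Let $\pi$ be the image of $\pi_0$ under $e$. The functions (13) are bounded on $e(K)$. Hence $\pi$ is a prior, and $m(t)$ and $f(t,x_0(t))$ are $P_\pi$-summable. For every $x\in U_0$ we have

$$\langle x,\nu\rangle-\int\hat f(t,x(t))\,dP_\pi\le\beta-\gamma_\pi+\int m\,dP_\pi .$$

Now (12), with $P=P_\pi$, shows that $D_r(\nu\,|\,P_\pi)$ is finite and satisfies (9). ∎

We can now prove the main result, under the standing assumptions of §2.

**Theorem 1.** *Let $f$ be a convex normal integrand such that $I_f(x_0)<+\infty$ for some $x_0\in L$. Then*

$$\sup\{\langle x,\nu\rangle-I_f(x)\mid x\in L\}=\bar J(\nu)\qquad\text{for every }\nu\in M.\tag{14}$$

*Suppose also that for each $\theta$ there is a weak\* measurable $y_\theta$ with $P_\theta$-summable norm and $\int g(t,y_\theta(t))\,dP_\theta<+\infty$. Then*

$$I_f(x)=\sup\{\langle x,\nu\rangle-\bar J(\nu)\mid\nu\in M\}\qquad\text{for every }x\in L.\tag{15}$$

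*Proof.* In view of Proposition 2, for (14) we need only show $\bar J(\nu)\le v$ when $v=I_f^*(\nu)<+\infty$. In that case $v$ and $I_f(x_0)$ are both finite.

Given $r>\|x_0\|_\infty$, take the prior $\pi$ of Proposition 3 with $\beta=v+1/r$. Let $y,p$ be the densities of $\nu,P_\pi$ with respect to $\lambda=|\nu|+P_\pi$.

For fixed $t$, the function $G(t,\cdot,p(t))$ is the conjugate of the convex function equal to $p(t)f_t$ on $\operatorname{dom}f_t$ and to $+\infty$ elsewhere. The indicator of the open ball of radius $r$ is continuous at the point $x_0(t)$ of that domain. The Moreau–Rockafellar formula for the conjugate of a sum therefore gives

$$G_r(t,y(t),p(t))=\min_{y'\in Y}\{G(t,y',p(t))+r\|y'-y(t)\|\}.\tag{16}$$

The expression being minimized is jointly measurable, by (4) and the separability of $X$. By (B), the minimum is attained $\lambda$-almost everywhere by a weak* measurable function $y'(t)$. Since $G(t,y',p)\ge\langle x_0(t),y'\rangle-pf(t,x_0(t))$, we have almost everywhere

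$$(r-\|x_0\|_\infty)\,\|y'(t)-y(t)\|\le G_r(t,y(t),p(t))-\langle x_0(t),y(t)\rangle+p(t)f(t,x_0(t)).$$

The right side is $\lambda$-summable, so $\nu_r=y'\lambda$ belongs to $M$. Integrating (16) and using (9), we obtain

$$J(\nu_r)+r\|\nu_r-\nu\|\le v+1/r.\tag{17}$$

On the other hand, Proposition 2 gives

$$J(\nu_r)\ge\langle x_0,\nu\rangle-I_f(x_0)-\|x_0\|_\infty\|\nu_r-\nu\|.$$

It follows that $\|\nu_r-\nu\|\to0$ as $r\to\infty$, and then (17) yields $\bar J(\nu)\le v$.

The inequality $\ge$ in (15) follows from (14). For the converse, the point mass at $\theta$ is a prior, so

$$\bar J(yP_\theta)\le\int g(t,y(t))\,dP_\theta+\gamma(\theta)$$

whenever $\|y\|$ is $P_\theta$-summable. By (C), the right side of (15) is at least $\int f(t,x(t))\,dP_\theta-\gamma(\theta)$. Taking the supremum over $\theta$ finishes the proof. ∎

Larger function spaces are reached by translation.

**Corollary.** *Let $f$ be a convex normal integrand, and let $L'\supset L$ be a linear space of measurable functions on which $I_f\not\equiv+\infty$. Let $\nu=y\lambda\in M$ be such that $\langle x(t),y(t)\rangle$ is $\lambda$-summable for every $x\in L'$. Denote by $\bar J_\xi$ the functional (7) for the integrand $f(t,\xi(t)+x)$. Then*

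$$\sup_{x\in L'}\{\langle x,\nu\rangle-I_f(x)\}=\sup\{\langle\xi,\nu\rangle+\bar J_\xi(\nu)\mid\xi\in L',\ I_f(\xi)<+\infty\}.\tag{18}$$

Indeed, by Theorem 1 the term belonging to $\xi$ is the supremum of $\langle x,\nu\rangle-I_f(x)$ over $\xi+L$.

Suppose there is only one measure $P$, with penalty zero. Every decomposable space then contains $L$, and

$$J_\xi(yP)=\int\big(g(t,y(t))-\langle\xi(t),y(t)\rangle\big)\,dP.$$

The integrand is at least $-f(t,\xi(t))$, so $J_\xi$ is norm lower semicontinuous by Fatou's lemma. Each term on the right of (18) therefore equals $\int g(t,y(t))\,dP$. This is Rockafellar's formula for a probability measure and a convex integrand.

Four examples show what prevents a simpler or more general statement. In each, $X=\mathbb R$ and $\gamma=0$.

*The closure is needed.* Let $T=\{0,1,2,\dots\}$, let $P_n=(1-\frac1n)\delta_0+\frac1n\delta_n$ for $n\ge1$, and let $f(t,x)=|x|$. Since $I_f(x)\ge|x(0)|$, we have $I_f^*(\delta_0)=0$. But every mixture gives $\{0\}$ mass less than $1$, so $J(\delta_0)=+\infty$.

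*Countable mixtures do not suffice.* Let $T=\Theta=[0,1]$, $P_\theta=\delta_\theta$ and $f(t,x)=x^2/2$, and let $\nu$ be Lebesgue measure. Then $I_f^*(\nu)=1/2$. If $\pi$ is atomic, $D(\nu'\,|\,P_\pi)$ is finite only for atomic $\nu'$, and these lie at distance at least $1$ from $\nu$.

*Analyticity cannot be dropped.* Grzegorek [8] showed that some set $E\subset[0,1]$ of positive outer Lebesgue measure has the same cardinality as a set $Z\subset\mathbb R$ on which every Borel probability measure is atomic. Let $\Theta\subset Z\times E$ be the graph of a bijection, and let $P_{(a,t)}=\delta_t$ on $T=[0,1]$. Every prior is then atomic. Take $f(t,x)=x^2/2$, and let $\nu$ be Lebesgue measure restricted to a Borel envelope of $E$. Then $\nu\in M$ and $I_f^*(\nu)\le1/2$, whereas $\bar J(\nu)=+\infty$ as in the preceding example.

*Convexity is needed as soon as there are two measures,* although the first assertion of [16, Theorem 2] does without it. Let $T=\Theta=\{1,2\}$, $P_\theta=\delta_\theta$ and $f(2,\cdot)\equiv1$. Let $f(1,0)=0$, $f(1,1)=2$, and $f(1,x)=+\infty$ otherwise. Then $I_f^*(\delta_1)=-1$. Convexifying $f$ does not change $\bar J$, so Theorem 1 gives

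$$\bar J(\delta_1)=\max_{0\le x\le1}\{x-\max(2x,1)\}=-1/2.$$

## §4. Removal of the Closure, With an Application to Dual Norms.

Under further conditions on the integrand or the family, the conjugate is $J$ itself.

**Theorem 2.** *Let $f$ be a convex normal integrand with $I_f\not\equiv+\infty$ on $L$. Then $I_f^*=J$ on $M$ in each of the following cases.*

(a) *The sets $\operatorname{dom}f_t$ all lie in one ball.*

(b) *We have $f(t,x)\ge f(t,0)=0$, and there is a constant $\kappa$ such that $g(t,2y)\le\kappa(1+g(t,y))$ for all $t$ and $y$.*

(c) *We have $f(t,x)\ge f(t,0)=0$; the space $T$ is Polish, with its Borel $\sigma$-algebra; $\Theta$ is a convex set of probability measures, with $P_\theta=\theta$; and $\gamma$ is convex, with level sets compact in the topology of weak convergence.*

*In case (c) one has moreover*

$$I_f^*(\nu)=\min_{P\in\Theta}\{D(\nu\,|\,P)+\gamma(P)\}.\tag{19}$$

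*Proof.* By Proposition 2 we may suppose that $v=I_f^*(\nu)<+\infty$, and we need only bound $J(\nu)$ by $v$. In case (a), $G_r=G$ for large $r$, so Proposition 3 gives the result.

In the other two cases, $\gamma$ is bounded below and we may take $x_0=0$. The functions $G$ and $G_r$ are nonnegative. They are convex, lower semicontinuous and nonincreasing in $p$, and they vanish when $y=0$. Write $\nu=y\mu$ with $\mu=|\nu|$. If $p$ is the density of the $\mu$-absolutely continuous part of $P$, then $D(\nu\,|\,P)=\int G(t,y,p)\,d\mu$, and likewise for $D_r$.

Proposition 3 provides priors $\pi_n$, whose mixtures have such densities $p_n$, with

$$\int G_n(t,y,p_n)\,d\mu+\gamma_{\pi_n}\le v+1/n.$$

Since $G_n$ increases with $n$ and is convex in $p$, this remains true when $\pi_n$ is replaced by a convex combination of $\pi_n,\pi_{n+1},\dots$. By (A), we may suppose that $p_n$ converges $\mu$-almost everywhere to a function $q$, which is summable by Fatou's lemma. The numbers $\gamma_{\pi_n}$ are bounded, so we may also suppose that they converge to some $c$.

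Almost everywhere, $\liminf_nG_n(t,y,p_n)\ge G_k(t,y,q)$ for every $k$, and $G_k\uparrow G$. Fatou's lemma gives

$$\int G(t,y,q)\,d\mu+c\le v.\tag{20}$$

Consider case (c). Extended by $+\infty$ to all signed measures, $\gamma$ is convex and lower semicontinuous for the pairing with bounded continuous functions. It is therefore a supremum of continuous affine functions. Hence $P_{\pi_n}\in\Theta$ and $\gamma(P_{\pi_n})\le\gamma_{\pi_n}$. A subsequence of $P_{\pi_n}$ converges weakly to some $P\in\Theta$ with $\gamma(P)\le c$.

For bounded continuous $u\ge0$, Fatou's lemma gives $\int u\,dP\ge\int uq\,d\mu$, so $P\ge q\mu$. As $G$ is nonincreasing in its last argument, (20) implies $D(\nu\,|\,P)+\gamma(P)\le v$. This proves (19).

Consider case (b). Where $q>0$, the hypothesis gives

$$G(t,y,q/2)=\tfrac12G(t,2y,q)\le\tfrac\kappa2\big(q+G(t,y,q)\big).$$

Where $q=0$, halving $q$ changes nothing. By iteration and monotonicity, the convex function

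$$\Phi(\eta)=\int G(t,y,\eta q)\,d\mu$$

is finite for all $\eta>0$, and hence continuous there.

Fix $\varepsilon\in(0,1)$, and put $b_k=(1-\varepsilon)\varepsilon^k$ for $k\geq0$, so that $\sum b_k=1$. The sets $S_n=\{p_n\ge(1-\varepsilon)q\}$ satisfy $\mu(T\setminus S_n)\to0$. We can therefore choose $n_0<n_1<\cdots$ such that

$$\gamma_{\pi_{n_k}}\le c+\varepsilon,\qquad \int_{T\setminus S_{n_k}}G\big(t,y,(1-\varepsilon)b_{k+1}q\big)\,d\mu\le2^{-k}\varepsilon .$$

Then $\pi=\sum_kb_k\pi_{n_k}$ is a prior with $\gamma_\pi\le c+\varepsilon$. The corresponding density $p$ is at least $(1-\varepsilon)b_kq$ on $S_{n_k}$. Almost every $t$ belongs to some $S_{n_k}$. Splitting $T$ according to the first such $k$, we find

$$D(\nu\,|\,P_\pi)+\gamma_\pi\le\Phi\big((1-\varepsilon)^2\big)+c+3\varepsilon.$$

Letting $\varepsilon\downarrow0$ and using (20), we conclude that $J(\nu)\le v$. ∎

**Remark.** In case (c), examining equality in (8) describes the subdifferential of $I_f$ at any $x$ with $I_f(x)<+\infty$. A measure $\nu\in M$ is a subgradient exactly when some $P\in\Theta$ attains the supremum in (1) and the densities $y,p$ of $\nu,P$ with respect to $|\nu|+P$ satisfy the following almost everywhere: $y(t)/p(t)\in\partial f_t(x(t))$ where $p(t)>0$, and $y(t)$ is normal to $\operatorname{dom}f_t$ at $x(t)$ where $p(t)=0$.

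We return finally to the seminorms (2).

**Corollary.** *Let $1<s<\infty$ and $1/s+1/s'=1$. Under the standing assumptions of §2, with $\gamma=0$, every $\nu\in M$ satisfies*

$$\sup\{\langle x,\nu\rangle\mid x\in L,\ N_s(x)\le1\}=\inf_\pi\Big(\int_T\Big\|\frac{d\nu}{dP_\pi}\Big\|^{s'}dP_\pi\Big)^{1/s'},\tag{21}$$

*where the infimum is over the priors with $|\nu|\ll P_\pi$, and is $+\infty$ if there are none.*

*Proof.* Case (b) of Theorem 2 applies to $f(t,x)=\|x\|^s/s$, for which $g(t,y)=\|y\|^{s'}/s'$. Here $I_f=N_s^s/s$, so by homogeneity $s'I_f^*(\nu)$ is the $s'$-th power of the left side of (21). Since $\operatorname{dom}f_t=X$, the divergence is infinite unless $|\nu|\ll P_\pi$. Thus $s'J(\nu)$ is the $s'$-th power of the right side. ∎

## REFERENCES

1. L. Ambrosio, S. Di Marino and G. Savaré, "On the duality between $p$-modulus and probability measures", J. Eur. Math. Soc. 17 (2015), 1817–1853.

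2. D. Bartl, P. Cheridito and M. Kupper, "Robust expected utility maximization with medial limits", J. Math. Anal. Appl. 471 (2019), 752–775.

3. M. N. Bùi and P. L. Combettes, "Interchange rules for integral functions", arXiv:2305.04872.

4. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

5. G. Choquet, "Forme abstraite du théorème de capacitabilité", Ann. Inst. Fourier 9 (1959), 83–89.

6. F. Delbaen and W. Schachermayer, "A general version of the fundamental theorem of asset pricing", Math. Ann. 300 (1994), 463–520.

7. J. G. Garrido, P. Pérez-Aros and E. Vilches, "Integral functionals on nonseparable Banach spaces with applications", arXiv:2208.00507.

8. E. Grzegorek, "Solution of a problem of Banach on $\sigma$-fields without continuous measures", Bull. Acad. Polon. Sci. Sér. Sci. Math. 28 (1980), 7–10.

9. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

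10. H. G. Kellerer, "Duality theorems for marginal problems", Z. Wahrsch. Verw. Gebiete 67 (1984), 399–432.

11. I. Klein and G. Köstenberger, "Can the $L^1$-$L^\infty$ duality be restored for non-dominated families of probability measures?", arXiv:2605.04912.

12. M. Larsson, A. Ramdas and J. Ruf, "The numeraire e-variable and reverse information projection", arXiv:2402.18810.

13. K. Owari, "A robust version of convex integral functionals", arXiv:1305.6023.

14. K. Owari, "Semistatic robust utility indifference valuation and robust integral functionals", arXiv:2402.18872.

15. A. Ram, M. Larsson, J. Ruf and A. Ramdas, "Strong duality for the GROW criterion", arXiv:2606.24768.

16. R. T. Rockafellar, "Convex integral functionals and duality", in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 215–236.

17. T. Ruf, "Non-separably valued Orlicz spaces, part I", arXiv:2204.12282.

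18. M. Talagrand, "Separation of orthogonal sets of measures" (results of G. Mokobodzki), Abstracta, 9th Winter School on Abstract Analysis, Czechoslovak Academy of Sciences, Prague, 1981, 173–175.
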